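\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SPD}{\mathbb{S}^d_{++}}
\newcommand{\W}{W^2_{\mathrm{SUOT}}}

\begin{document}

\begin{center}
{\bf\LARGE On Barycenter Convergence: A Short Proof for\\[3pt]
Semi-Unbalanced Optimal Transport on Gaussians}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the main result of Nguyen, Le, Nguyen, Pham and Ho:
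geodesic gradient descent reaches the Semi-Unbalanced Optimal Transport (SUOT)
barycenter of centered Gaussians at a dimension-free geometric rate. The optimal
SUOT plan is the graph of a matrix that solves a Riccati equation. Completing a
square gives the cost and its gradient, and subtracting two copies of the equation
gives strong convexity. No matrix function is differentiated. The constant in the
original statement is false in general, so we prove the theorem, under its original
hypotheses, with a corrected constant that involves the smallest eigenvalue of the
data. We show by an example that some dependence on the data is unavoidable, and we
recover the original constant for all data when the relaxation parameter is small.
\end{abstract}

\section{Introduction}

The Wasserstein barycenter \cite{agueh} averages probability distributions by moving
their mass. For Gaussian inputs it is usually computed by gradient descent on the
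Bures--Wasserstein manifold of covariance matrices, which converges geometrically
\cite{chewi} at a rate that can be made independent of the dimension
\cite{altschuler}. To limit the influence of contaminated inputs, Nguyen et al.\
\cite{nguyen} let each input deviate from its observed law at the price of a
Kullback--Leibler (KL) penalty. Their main result \cite[Theorem 5]{nguyen} is a
dimension-free rate for the resulting barycenter problem.

However, its proof is long. The cost is first computed through the trace inequalities
of von Neumann and Ruhe. It is then differentiated through Lyapunov equations, and
the Hessian of one of its terms is bounded through a noncommutative power series.
Smoothness is imported from \cite{altschuler}. In this paper we avoid all four steps
by working with the equation of the optimal map instead of the formula for the cost.

\medskip\noindent
\textbf{Contributions.}
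\begin{enumerate}
\item We prove the dimension-free rate (Theorem~\ref{thm:rate}) from three
identities: a completed square, an expanded square, and the difference of two Riccati
equations. The proof uses only linear algebra, calculus and basic properties of the
KL divergence. The closed form of the plan, the gradient, the Gaussian form of the
barycenter and the convergence of the hybrid algorithm
\cite[Theorems 2, 4, 1 and 6]{nguyen} come out of the same argument.

\item We correct the constant. The rate printed in \cite{nguyen} depends only on the
step size, the penalty $\tau$ and an eigenvalue bound $\rho>1$ on the iterates. We
show that a rate of this kind exists when $\tau\rho<4$ and does not exist when
$\tau\rho>4$ (Proposition~\ref{prop:constant}). Our constant is valid in all cases.

\item As a complement, we show that the eigenvalue bound on the iterates holds
automatically for step sizes up to one (Proposition~\ref{prop:trap}).
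\end{enumerate}

\noindent
\textbf{Organization.} Section~\ref{sec:background} fixes definitions, and
Section~\ref{sec:problem} states the barycenter problem and the claim of
\cite{nguyen}. Our results are in Section~\ref{sec:results}.
Section~\ref{sec:related} identifies what we borrow from earlier work, and
Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is
Appendices~\ref{app:plan} and~\ref{app:rate}. Theorem numbers and comments
concerning \cite{nguyen} refer to its arXiv version of October 2024.

\section{Background}\label{sec:background}

\textbf{Notations.} We write $\SPD$ for the symmetric positive definite $d\times d$
matrices, $I$ for the identity and $\preceq$ for the semidefinite order. The
Frobenius inner product is $\langle P,Q\rangle=\tr(P^\top Q)$, with norm
$\|\cdot\|_F$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the
operator norm of a matrix. For $\rho\ge1$, let
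\[
\K_\rho=\{B\in\SPD:\ \rho^{-1}I\preceq B\preceq\rho I\},
\]
a compact convex set. All probability measures have finite second moments. For a
random vector $X$, $\KL(X\|\alpha)$ is the KL divergence of its law from $\alpha$.

\subsection{Semi-Unbalanced Optimal Transport}

Fix $\tau>0$. The SUOT cost between probability measures $\alpha$ and $\beta$ on
$\R^d$ imposes the second marginal and penalizes the first:
\begin{equation}\label{eq:suot}
\W(\alpha,\beta)=\inf_{(X,Y):\,Y\sim\beta}J_\alpha(X,Y),\qquad
J_\alpha(X,Y)=\E\|X-Y\|^2+\tau\,\KL(X\|\alpha).
\end{equation}
The law of the pair $(X,Y)$ is called a plan.

\subsection{Gradient Descent on the Bures--Wasserstein Manifold}

Tangent vectors at $B\in\SPD$ are symmetric matrices, with inner product $\tr(UBV)$
and exponential map $\mathsf{Exp}_B(V)=(I+V)B(I+V)$. If $f$ has Euclidean gradient
$\nabla f$, then the derivative of $f(\mathsf{Exp}_B(tV))$ at $t=0$ is
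$2\tr(\nabla f(B)BV)$. Hence $\nabla f$ is the Riemannian gradient of $f/2$, and a
geodesic gradient step of size $\eta$ on $f/2$ sends $B$ to
$\mathsf{Exp}_B(-\eta\nabla f(B))$.

\section{The SUOT-based Barycenter and the Claimed Rate}\label{sec:problem}

Let $\alpha_i=\N(0,A_i)$ with $A_1,\dots,A_n\in\SPD$. A SUOT-based barycenter is a
minimizer of
\[
L(\beta)=\frac1n\sum_{i=1}^n\W(\alpha_i,\beta).
\]
We abbreviate $L(\N(0,B))$ to $L(B)$ and put $\D(B)=L(B)-\inf L$. Exact Geodesic
Gradient Descent is the iteration
\begin{equation}\label{eq:gd}
B_{k+1}=\bigl(I-\eta\nabla L(B_k)\bigr)\,B_k\,\bigl(I-\eta\nabla L(B_k)\bigr).
\end{equation}
Theorem 5 of \cite{nguyen} asserts that, if all $B_k$ lie in $\K_\rho$, then they
converge to a minimizer and
\begin{equation}\label{eq:rate}
\D(B_k)\le\Bigl(1-c\,\eta\bigl(1-\tfrac\eta2\bigr)\Bigr)^k\,\D(B_0),
\end{equation}
with $c$ equal to
\[
c_0=\frac{8\tau^2}{\rho\,(\rho^2+2\tau\rho)^{3/2}}.
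\]
The factor in \eqref{eq:rate} is less than one exactly for $0<\eta<2$, and we treat
this whole range. The value $c_0$ needs correction, since it makes the factor
negative for large $\tau$.

\medskip\noindent
\textbf{Remark 1:} The proof in \cite{nguyen} analyzes exact Riemannian gradient
descent with smoothness constant one. This is the normalization $L/2$ used in
\eqref{eq:gd}; for steps along the Riemannian gradient of $L$ itself, replace $\eta$
by $2\eta$ throughout. We follow that proof and not the printed pseudocode, which
omits the identity in the exponential map and relies on an incorrect gradient
formula. (The formula in \cite[Theorem 4]{nguyen} does not vanish for $d=1$, $\tau=2$
and unit variances, where the cost is minimal.)

\section{Results on Centered Gaussians}\label{sec:results}

Section~\ref{sec:plan} solves problem \eqref{eq:suot} for Gaussians.
Section~\ref{sec:exact} states the convergence theorem and discusses its constant.
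Section~\ref{sec:hybrid} treats the hybrid algorithm and the assumption on the
iterates.

\subsection{One Matrix Gives the Plan, the Cost and the Gradient}\label{sec:plan}

\begin{theorem}\label{thm:plan}
Let $\alpha=\N(0,A)$ and $\beta=\N(0,B)$ with $A,B\in\SPD$. Define
\begin{equation}\label{eq:T}
\begin{aligned}
C&=I+\tfrac\tau2A^{-1}, & H&=B^{-1/2}CB^{-1/2},\\
R&=\tfrac12H^{-1}\bigl(I+(I+2\tau H)^{1/2}\bigr),\qquad & T&=B^{-1/2}RB^{-1/2}.
\end{aligned}
\end{equation}
Then $T\in\SPD$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
TCT-T=\tfrac\tau2B^{-1}.
\end{equation}
The unique optimal plan in \eqref{eq:suot} is the law of $(TY,Y)$ with $Y\sim\beta$.
With $\Sigma_x=TBT$,
\begin{equation}\label{eq:value}
\W(\alpha,\beta)=\langle I-T,B\rangle+\frac\tau2\log\frac{\det A}{\det\Sigma_x}.
\end{equation}
Moreover, for every probability measure $\beta'$, with $B'=\int yy^\top d\beta'(y)$,
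\begin{equation}\label{eq:support}
\W(\alpha,\beta')\ge\W(\alpha,\beta)+\langle I-T,B'-B\rangle,
\end{equation}
and equality holds only if $\beta'=\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:plan}. Write $C_i$ and $T_i(B)$ for the matrices in
\eqref{eq:T} when $A=A_i$. Inequality \eqref{eq:support} provides a supporting plane
at every $B$, and Lemma~\ref{lem:descent} deduces from it that the gradient of $L$ is
\[
G(B)=I-\frac1n\sum_{i=1}^nT_i(B).
\]

\noindent
\textbf{Remark 2:} The means and masses allowed in \cite[Theorem 2]{nguyen} separate
from the covariances. If $Y\sim\N(\mathbf b,B)$ and $\E X=\mathbf z$, then
\[
J_{\N(\mathbf a,A)}(X,Y)=J_{\N(0,A)}(X-\mathbf z,Y-\mathbf b)+\|\mathbf z-\mathbf b\|^2
+\tfrac\tau2(\mathbf z-\mathbf a)^\top A^{-1}(\mathbf z-\mathbf a).
\]
So the optimal mean is $\mathbf z=\mathbf a+C^{-1}(\mathbf b-\mathbf a)$, and the
optimal value $\Upsilon$ is \eqref{eq:value} plus
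$(\mathbf a-\mathbf b)^\top(I-C^{-1})(\mathbf a-\mathbf b)$. If $\alpha$ has mass
$m_\alpha$, the best plan of mass $m$ costs
$m\Upsilon+\tau(m\log(m/m_\alpha)-m+m_\alpha)$. When $m$ is left free, as in
\cite{nguyen}, the minimum is at $m=m_\alpha e^{-\Upsilon/\tau}$. Our $\mathbf z$ and
$\Sigma_x$ agree with the formulas given there. Our $\Upsilon$ and the
cross-covariance $TB$ correct the printed ones.

\subsection{Exact Geodesic Gradient Descent has a Dimension-Free Rate}\label{sec:exact}

The data enter the rate only through
\[
\kappa=\max_i\|C_i\|=1+\frac{\tau}{2\min_i\lambda_{\min}(A_i)}.
\]

\begin{theorem}\label{thm:rate}
Let $0<\eta<2$, and suppose that all iterates of \eqref{eq:gd} lie in $\K_\rho$. Then
they converge to a matrix $B^\star\in\K_\rho$, and $\N(0,B^\star)$ is the unique
minimizer of $L$ among all probability measures. The bound \eqref{eq:rate} holds for
every $k$ with
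\[
c=c_1:=\frac{2\tau}{\rho^2\sqrt{\rho^2+2\kappa\tau\rho}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. If the $A_i$ also lie in $\K_\rho$, then
$\kappa\le1+\tau\rho/2$, and so $c_1\ge2\tau/(\rho^3(1+\tau))$. In that case the rate
depends on $\rho$, $\tau$ and $\eta$ alone.

The factor $\kappa$ is lost in the proof of \cite[Proposition 3]{nguyen}. There a
strong convexity modulus of $f(M)=-\tr[(M^2+2\tau M)^{1/2}]$ is used unchanged for
$B\mapsto\frac12f(C^{-1/2}BC^{-1/2})$. Restoring the missing factor
$\frac12\|C\|^{-2}$ turns $c_0$ into $c_0/(2\kappa^2)$. Our constant is always larger
than this, because $\kappa\ge1$ gives
\[
\frac{c_1}{c_0}\ge\frac{\rho+2\tau}{4\tau\sqrt\kappa}>\frac1{2\kappa^2}.
\]
In particular, Theorem~\ref{thm:rate} implies the printed bound whenever
$4\tau\sqrt\kappa\le\rho+2\tau$. The next result shows when the dependence on the
data can be removed.

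\begin{proposition}\label{prop:constant}
Let $0<\eta<2$ and $\theta=\frac12(1+\sqrt{1+2\tau\rho})$, so that $\theta<2$ exactly
when $\tau\rho<4$.
\begin{enumerate}
\item If $\tau\rho<4$, then for all data Theorem~\ref{thm:rate} also holds with
\[
c=c_2:=\frac{2\tau(2-\theta)}{\rho^2(2\rho\theta+3\tau)}.
\]
We have $c_2\ge c_0$ whenever $\theta(1+8\tau/\rho)\le2$, for instance when
$\tau\rho\le1/10$.
\item If $\tau\rho>4$ and $\rho>1$, then no constant $c>0$ depending only on
$(\rho,\tau,\eta)$ makes \eqref{eq:rate} true. More precisely, for every $k\ge1$ and
$q<1$ there is an instance with $n=d=2$ whose iterates all lie in $\K_\rho$ and
satisfy $\D(B_k)>q\,\D(B_0)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:constant}.

\subsection{The Hybrid Algorithm and the Eigenvalue Condition}\label{sec:hybrid}

The hybrid algorithm \cite[Algorithm 2]{nguyen} computes the covariances
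$\Sigma_{x_i}=T_i(B)BT_i(B)$ and replaces $B$ by $SBS$, where
\[
S=\frac1n\sum_{i=1}^nB^{-1/2}\bigl(B^{1/2}\Sigma_{x_i}B^{1/2}\bigr)^{1/2}B^{-1/2}
=\frac1n\sum_{i=1}^nT_i(B)=I-G(B).
\]
This is \eqref{eq:gd} with $\eta=1$. Thus Theorem~\ref{thm:rate} contains
\cite[Theorem 6]{nguyen} and adds a rate to it. For this step size and all smaller
ones, a dimension-free $\rho$ can be read off the input.

\begin{proposition}\label{prop:trap}
Let $0<\eta\le1$ and $B_0\in\SPD$. Put
\[
\Lambda=\max\{\|B_0\|,\|A_1\|,\dots,\|A_n\|\},\qquad\xi=\frac{\tau}{2\kappa},\qquad
\ell=\min\{\lambda_{\min}(B_0),\,\xi^2/\Lambda\}.
\]
Then $\ell I\preceq B_k\preceq\Lambda I$ for all $k$, so Theorem~\ref{thm:rate}
applies with $\rho=\max\{\Lambda,1/\ell\}$.
\end{proposition}

The proof is in Appendix~\ref{app:trap}.

\section{Related work}\label{sec:related}

The problem, both algorithms and the formula for $\Sigma_x$ are taken from
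\cite{nguyen}. We claim no new method for Theorem~\ref{thm:plan}. Problem
\eqref{eq:suot} is a Wasserstein proximal step for the KL divergence, which Halder
and Georgiou \cite{halder} treated for Gaussians through a quadratic matrix equation.
Quadratic dual certificates are classical in Gaussian transport \cite{olkin} and were
used for the entropic unbalanced problem in \cite{janati}. The closest argument is
that of Yang and Zhang \cite{yang1}, who relax both marginals and certify the optimal
plan with a Riccati equation and the same completed square. We keep the remainder
terms and let the second marginal vary, so that one identity also gives the gradient.
Their later paper \cite{yang2} studies barycenters for the two-sided cost and proves,
for a different iteration, convergence to a stationary point with a local linear
rate.

The outline of Theorem~\ref{thm:rate}, a descent inequality combined with the
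gradient inequality of Polyak \cite{polyak}, is also standard. It is used on this
manifold in \cite{chewi,altschuler,fan,nguyen,afham}. Our descent step adapts the
variance argument of \'Alvarez-Esteban et al.\ \cite{alvarez}. The main
simplification is the proof of strong convexity in Lemma~\ref{lem:convex}. The
proofs in \cite{nguyen} and, for the balanced cost, in \cite{bhatia} estimate a
Hessian. We use an exact linear equation for the difference of two gradients.
Subtracting Riccati equations to get a linear equation is a familiar device in
control theory \cite{lancaster}. What makes it effective here is that the resulting
operator is positive definite for the Frobenius inner product, with no commutation
assumption.

For balanced barycenters, the eigenvalues of the iterates are controlled by small
steps in \cite{altschuler}, by projection in \cite{afham}, and for the unprojected
fixed-point iteration by Sra \cite{sra}. Proposition~\ref{prop:trap} is a SUOT
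counterpart of these results, and its upper bound uses the norm convexity argument of
\cite{chewi,altschuler}. For data in $\K_\rho$ and $\eta=1$, our bound on the
contraction factor tends to $1-\rho^{-3}$ as $\tau\to\infty$, which is the balanced
rate of \cite{afham}.

\section{Conclusion}\label{sec:conclusion}

The dimension-free convergence of geodesic gradient descent for the SUOT-based
barycenter follows from elementary manipulations of the Riccati equation
\eqref{eq:riccati}. The constant has to differ from the one printed in \cite{nguyen},
which fails whenever $\rho>1$ and $\tau\rho>4$. We have verified the printed constant
only on part of the remaining range $\tau\rho\le4$. We have not treated the entropic
variant \cite[Theorem 3]{nguyen}, which plays no role in the convergence theorem.

\newpage
\appendix
\begin{center}
\textbf{\Large Supplementary Materials}
\end{center}

\noindent
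Appendix~\ref{app:plan} proves the closed form and Appendix~\ref{app:rate} proves the
convergence theorem. Appendix~\ref{app:complements} proves the two propositions,
which are not used for either theorem.

\section{Proof for Theorem~\ref{thm:plan}}\label{app:plan}

\begin{proof}
The matrix $R$ is a positive function of $H$, and the scalar quadratic formula gives
$RHR-R=\frac\tau2I$. Multiplying on both sides by $B^{-1/2}$ yields
\eqref{eq:riccati}. Multiplying \eqref{eq:riccati} on both sides by $T^{-1}$ yields
\begin{equation}\label{eq:precision}
C=T^{-1}+\tfrac\tau2T^{-1}B^{-1}T^{-1},\qquad\text{that is,}\qquad
\tfrac\tau2\bigl(\Sigma_x^{-1}-A^{-1}\bigr)=I-T^{-1}.
\end{equation}
Let $\gamma=\N(0,\Sigma_x)$ and $w=\frac\tau2\log(\det A/\det\Sigma_x)$. By
\eqref{eq:precision} and by expanding squares, respectively,
\begin{align*}
\tau\log\frac{d\gamma}{d\alpha}(x)&=w-x^\top(I-T^{-1})x,\\
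\|x-y\|^2&=x^\top(I-T^{-1})x+y^\top(I-T)y+\|T^{-1/2}(x-Ty)\|^2.
\end{align*}
Add these identities and take expectations. Since
$\KL(X\|\alpha)=\KL(X\|\gamma)+\E\log\frac{d\gamma}{d\alpha}(X)$, every pair $(X,Y)$
satisfies
\begin{equation}\label{eq:square}
J_\alpha(X,Y)=\langle I-T,\E YY^\top\rangle+w
+\E\|T^{-1/2}(X-TY)\|^2+\tau\,\KL(X\|\gamma).
\end{equation}
The last two terms are nonnegative. When $Y\sim\beta$, both vanish if and only if
$X=TY$ almost surely. This gives the optimal plan and \eqref{eq:value}. Taking
$Y\sim\beta'$ gives \eqref{eq:support}.

If equality holds in \eqref{eq:support}, then both terms tend to zero along some pairs
$(X_j,Y_j)$ with $Y_j\sim\beta'$. Then $X_j$ converges in law to $TY_1$ and, by
Pinsker's inequality, to $\gamma$. Hence $TY_1\sim\gamma$, which means
$\beta'=\beta$.
\end{proof}

\section{Proof for Theorem~\ref{thm:rate}}\label{app:rate}

We need two lemmas.

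\begin{lemma}[Descent]\label{lem:descent}
We have $\nabla L=G$ on $\SPD$. If $B\in\K_\rho$, $0<\eta<2$ and
$B^+=\mathsf{Exp}_B(-\eta G(B))$, then
\begin{equation}\label{eq:descent}
L(B^+)\le L(B)-\frac{\eta(2-\eta)}{\rho}\|G(B)\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
Averaging \eqref{eq:support} over $i$, once at $B$ and once at $B'$, gives
\begin{equation}\label{eq:sandwich}
0\le L(B')-L(B)-\langle G(B),B'-B\rangle\le\langle G(B')-G(B),B'-B\rangle.
\end{equation}
As $G$ is continuous by \eqref{eq:T}, it is the gradient of $L$.

Let $G=G(B)$, $Y\sim\N(0,B)$ and $X_i=T_i(B)Y$. Then $Y^+=Y-\eta GY$ has law
$\N(0,B^+)$. The average of the vectors $X_i-Y$ is $-GY$, so
\[
\frac1n\sum_i\|X_i-Y^+\|^2=\frac1n\sum_i\|X_i-Y\|^2-\eta(2-\eta)\|GY\|^2.
\]
The pairs $(X_i,Y)$ are optimal for $B$, the pairs $(X_i,Y^+)$ are admissible for
$B^+$, and their KL terms are equal. Taking expectations and using
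$\E\|GY\|^2=\tr(GBG)\ge\|G\|_F^2/\rho$ proves \eqref{eq:descent}.
\end{proof}

\begin{lemma}[Strong convexity]\label{lem:convex}
Let $\mu=\tau\big/\bigl(2\rho\sqrt{\rho^2+2\kappa\tau\rho}\bigr)$. For all
$B,B'\in\K_\rho$,
\begin{equation}\label{eq:convex}
L(B')\ge L(B)+\langle G(B),B'-B\rangle+\frac\mu2\|B'-B\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and put $C=C_i$, $T=T_i(B)$, $T'=T_i(B')$ and $\Delta=T'-T$. Subtract the
equations \eqref{eq:riccati} for $T'$ and $T$, and substitute their consequences
$TC=I+\frac\tau2B^{-1}T^{-1}$ and $CT'=I+\frac\tau2T'^{-1}B'^{-1}$:
\[
\tfrac\tau2\bigl(B'^{-1}-B^{-1}\bigr)=TC\Delta+\Delta CT'-\Delta
=\Delta+\tfrac\tau2\bigl(B^{-1}T^{-1}\Delta+\Delta T'^{-1}B'^{-1}\bigr).
\]
Multiplying by $\frac2\tau B$ on the left and by $B'$ on the right, we get
\begin{equation}\label{eq:difference}
B-B'=\Phi(\Delta),\qquad\text{where}\quad
\Phi(Z)=\tfrac2\tau BZB'+T^{-1}ZB'+BZT'^{-1}.
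\end{equation}
For $P,Q\in\SPD$, the map $Z\mapsto PZQ$ on $\R^{d\times d}$ is self-adjoint, and its
eigenvalues are the products of those of $P$ and $Q$. Hence $\Phi$ is self-adjoint and
positive definite. With $u=\|T^{-1}\|$ and $u'=\|T'^{-1}\|$, its norm is at most
\[
\tfrac2\tau\rho^2+\rho u+\rho u'=\tfrac\rho\tau\bigl[(\rho+\tau u)+(\rho+\tau u')\bigr].
\]
Testing the first equation of \eqref{eq:precision} on a top unit eigenvector of
$T^{-1}$ gives $u+\tau u^2/(2\rho)\le\kappa$, that is,
$(\rho+\tau u)^2\le\rho^2+2\kappa\tau\rho$. The same holds for $u'$. So the norm of
$\Phi$ is at most $1/\mu$, and
\[
\langle\Delta,B-B'\rangle=\langle\Phi^{-1}(B-B'),B-B'\rangle\ge\mu\|B-B'\|_F^2.
\]
Averaging over $i$ gives $\langle G(B)-G(B'),B-B'\rangle\ge\mu\|B-B'\|_F^2$ throughout
$\K_\rho$. Integration along the segment from $B$ to $B'$ gives \eqref{eq:convex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
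Since $L\ge0$, summing \eqref{eq:descent} shows that $G(B_k)\to0$. By compactness, $G$
has a zero $B^\star\in\K_\rho$. Averaging \eqref{eq:support} at $B^\star$ shows that
$\N(0,B^\star)$ is the unique minimizer of $L$. Applying \eqref{eq:convex} to $B^\star$
and $B\in\K_\rho$ in both orders, we obtain
\begin{equation}\label{eq:PL}
\frac\mu2\|B-B^\star\|_F^2\le\D(B)
\le\langle G(B),B-B^\star\rangle-\frac\mu2\|B-B^\star\|_F^2
\le\frac{\|G(B)\|_F^2}{2\mu}.
\end{equation}
Thus $B_k\to B^\star$. By \eqref{eq:descent} and \eqref{eq:PL},
\[
\D(B_{k+1})\le\Bigl(1-\frac{4\mu}\rho\,\eta\bigl(1-\tfrac\eta2\bigr)\Bigr)\D(B_k).
\]
Since $4\mu/\rho=c_1$, induction gives \eqref{eq:rate}. (If the factor were negative,
every $\D(B_k)$ would vanish and the bound would be trivial.)
\end{proof}

\section{Proofs for Proposition~\ref{prop:constant} and
Proposition~\ref{prop:trap}}\label{app:complements}

\subsection{Proof for Proposition~\ref{prop:constant}}\label{app:constant}

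\begin{proof}
\textbf{Part 1.} Let $B\in\K_\rho$, $G=G(B)$ and $E=B-B^\star$. We use the notation of
the proof of Lemma~\ref{lem:convex} with $B'=B^\star$. Since $C\succeq I$, equation
\eqref{eq:riccati} gives $T^2-T\preceq\frac{\tau\rho}2I$. Hence $T\preceq\theta I$, and
likewise $T'\preceq\theta I$. As $B,B'\preceq\rho I$, we have $\Phi\preceq\Psi$, where
\[
\Psi(Z)=\tfrac2\tau\rho^2Z+\rho\bigl(T^{-1}Z+ZT'^{-1}\bigr).
\]
The operator $\Psi$ has an orthonormal eigenbasis of matrices $vv'^\top$ with $Tv=tv$
and $T'v'=t'v'$. Put $M=2\rho(\rho\theta/\tau+1)$. The corresponding eigenvalue of
$\Psi^{-1}$ is
\[
\frac{tt'}{\rho(2\rho tt'/\tau+t+t')}\ge\frac{tt'}{\theta M}\ge\frac{t+t'-\theta}M,
\]
where the last step is $(\theta-t)(\theta-t')\ge0$. Therefore
\[
M\langle\Delta,E\rangle\ge M\langle\Psi^{-1}(E),E\rangle\ge\langle TE+ET'-\theta E,E\rangle.
\]
The averages over $i$ of $\Delta$, $T$ and $T'$ are $G$, $I-G$ and $I$. Using
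$\|E\|\le\rho$, we get
\[
(2-\theta)\|E\|_F^2\le M\langle G,E\rangle+\langle GE,E\rangle\le(M+\rho)\|G\|_F\|E\|_F.
\]
By \eqref{eq:sandwich},
$\D(B)\le\langle G,E\rangle\le\frac{M+\rho}{2-\theta}\|G\|_F^2$. Combined with
\eqref{eq:descent}, this gives \eqref{eq:rate} with
$c=2(2-\theta)/(\rho(M+\rho))=c_2$.

For the comparison with $c_0$, put $r=\tau/\rho$. Then
\[
\frac{c_2}{c_0}=\frac{(2-\theta)(1+2r)^{3/2}}{4r(2\theta+3r)}\ge\frac{2-\theta}{8r\theta},
\]
which is at least one when $\theta(1+8r)\le2$. If $\tau\rho\le1/10$, then $\theta<1.05$
and $r\le1/10$, so this condition holds.

\medskip\noindent
\textbf{Part 2.} Choose $b\in(1/\rho,\rho)$ with $b\le\tau/4$. For
$0<\varepsilon<1/4$, set
\[
P_1=\diag(2-\varepsilon,\varepsilon),\qquad P_2=\diag(\varepsilon,2-\varepsilon),\qquad
C_i=P_i^{-1}+\frac\tau{2b}P_i^{-2}.
\]
Then $C_i\succ(\frac12+\frac\tau{8b})I\succeq I$, so the matrices
$A_i=\frac\tau2(C_i-I)^{-1}$ are valid data. Both $T_i(bI)$ and $P_i$ are positive
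diagonal solutions of \eqref{eq:riccati}, so they coincide. Hence $G(bI)=0$, and
$B^\star=bI$ is the minimizer.

Iterates that start near $bI$ remain in $\K_\rho$. Indeed, the update is continuous and
fixes the interior point $bI$, so it maps some neighborhood $U$ of $bI$ into $\K_\rho$.
For small $\delta>0$, the neighborhood $\{B\in\K_\rho:\D(B)\le\delta\}$ lies in $U$ by
\eqref{eq:PL}. It is then invariant by \eqref{eq:descent}.

Let $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. At $B=B'=bI$, the
operator in \eqref{eq:difference} satisfies $\Phi(E)=E/\nu$ for both values of $i$,
where
\[
\frac1\nu=\frac{2b^2}\tau+\frac b\varepsilon+\frac b{2-\varepsilon},
\qquad\text{so that}\quad b\nu<\varepsilon.
\]
Now let $B=bI+hE+o(h)$ with $h\to0$. Equation \eqref{eq:difference} and the continuity
of $\Phi$ in $B$ give $G(B)=\nu hE+o(h)$. By integration, $\D(B)=\nu h^2+o(h^2)$. The
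next iterate is $bI+(1-2\eta b\nu)hE+o(h)$. Starting from $B_0=bI+hE$, we conclude that
\[
\lim_{h\to0}\frac{\D(B_k)}{\D(B_0)}=(1-2\eta b\nu)^{2k}\ge(1-4\varepsilon)^{2k}.
\]
It remains to choose $\varepsilon$, and then $h$, small enough.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:trap}}\label{app:trap}

\begin{proof}
Suppose that $\ell I\preceq B\preceq\Lambda I$, and put $T_i=T_i(B)$ and
$\Sigma_i=T_iBT_i$. The next iterate is $SBS$ with $S=(1-\eta)I+\frac\eta n\sum_iT_i$.
We show that it obeys the same bounds.

\medskip\noindent
\textbf{Upper bound.} Suppose that $\Sigma_i$ has a unit eigenvector $v$ with eigenvalue
$\sigma>\Lambda$. Then
\[
\Lambda\ge v^\top Bv=(T_i^{-1}v)^\top\Sigma_i(T_i^{-1}v)\ge\sigma\,(v^\top T_i^{-1}v)^2,
\]
so $v^\top T_i^{-1}v<1$. By \eqref{eq:precision},
$1/\sigma>v^\top A_i^{-1}v\ge1/\Lambda$, a contradiction. Hence
$\|T_iB^{1/2}\|^2=\|\Sigma_i\|\le\Lambda$. The triangle inequality gives
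$\|SB^{1/2}\|\le\sqrt\Lambda$, that is, $SBS\preceq\Lambda I$.

\medskip\noindent
\textbf{Lower bound.} By \eqref{eq:precision}, $\frac\tau2\Sigma_i^{-1}\preceq C_i$, so
$\Sigma_i\succeq\xi I$. Consequently
\[
\Lambda T_i^2\succeq\xi I\qquad\text{and}\qquad
(B^{1/2}T_iB^{1/2})^2=B^{1/2}\Sigma_iB^{1/2}\succeq\xi\ell I.
\]
With $p=\sqrt{\xi/\Lambda}$, these give $T_i\succeq pI$ and
$T_i\succeq\sqrt{\xi\ell}\,B^{-1}\succeq(\ell/p)B^{-1}$, the last step because
$\ell\le\xi^2/\Lambda$. Since also $I\succeq\ell B^{-1}$, we obtain
\[
S\succeq s_1I,\qquad S\succeq\ell s_2B^{-1},\qquad\text{where}\quad
s_1=1-\eta+\eta p,\quad s_2=1-\eta+\eta/p.
\]
The second inequality is equivalent to $B\succeq\ell s_2S^{-1}$, and $s_1s_2\ge1$ by
the Cauchy--Schwarz inequality. Hence
$SBS\succeq\ell s_2S\succeq\ell s_1s_2I\succeq\ell I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{afham} A.~Afham. Projected Riemannian gradient descent for the
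Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step
size. arXiv:2609.03762, 2026.

\bibitem{agueh} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{altschuler} J.~M. Altschuler, S.~Chewi, P.~Gerber, and A.~J. Stromme.
Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient
descent. In \emph{NeurIPS}, 2021. Corrected version: arXiv:2106.08502.

\bibitem{alvarez} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and
C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space.
\emph{J. Math. Anal. Appl.}, 441(2):744--762, 2016.

\bibitem{bhatia} R.~Bhatia, T.~Jain, and Y.~Lim. Strong convexity of sandwiched
entropies and related optimization problems. arXiv:1807.00978, 2018.

\bibitem{chewi} S.~Chewi, T.~Maunu, P.~Rigollet, and A.~J. Stromme. Gradient descent
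algorithms for Bures--Wasserstein barycenters. In \emph{COLT}, PMLR 125:1276--1304,
2020.

\bibitem{fan} J.~Fan, Y.~Han, Z.~Liu, J.-F. Cai, Y.~Wang, and Z.~Zhou. On the
convergence of projected Bures--Wasserstein gradient descent under Euclidean strong
convexity. In \emph{ICML}, PMLR 235:12832--12857, 2024.

\bibitem{halder} A.~Halder and T.~T. Georgiou. Gradient flows in uncertainty
propagation and filtering of linear Gaussian systems. In \emph{IEEE Conference on
Decision and Control}, 2017.

\bibitem{janati} H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi. Entropic optimal
transport between unbalanced Gaussian measures has a closed form. In \emph{NeurIPS},
2020.

\bibitem{lancaster} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}.
Oxford University Press, 1995.

\bibitem{nguyen} N.-H. Nguyen, D.~Le, H.-P. Nguyen, T.~Pham, and N.~Ho. On barycenter
computation: semi-unbalanced optimal transport-based method on Gaussians.
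arXiv:2410.08117, October 2024. A later version appeared in \emph{AISTATS}, PMLR
300:1171--1179, 2026.

\bibitem{olkin} I.~Olkin and F.~Pukelsheim. The distance between two random vectors
with given dispersion matrices. \emph{Linear Algebra Appl.}, 48:257--263, 1982.

\bibitem{polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.

\bibitem{sra} S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block matrices
(with application to $p$-Bures--Wasserstein barycenters). arXiv:2610.15889, 2026.

\bibitem{yang1} J.~Yang and Y.~Zhang. Closed forms for Gaussian Kullback--Leibler
unbalanced optimal transport without coupling entropy. arXiv:2605.02497, 2026.

\bibitem{yang2} J.~Yang and Y.~Zhang. Gaussian-restricted barycenters for KL-unbalanced
optimal transport: variational theory and fixed-point convergence. arXiv:2609.02870,
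2026.

\end{thebibliography}

\end{document}
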